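\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{problem}{Problem}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bW}{\mathbf{W}}

\title{Solvability Thresholds for Linear-Convex Mean Field Games with Common Noises and Distribution Dependent Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study mean field games with a common noise whose drift and volatilities are affine in the state and the control, and $L_m$-Lipschitz in the conditional distribution. For separated, convex and weakly monotone costs with $L$-Lipschitz gradients, Huang and Tang proved that the associated forward-backward stochastic differential equation (FBSDE) is uniquely solvable if $L_m\le\delta C_f$. Here $C_f$ is the convexity parameter in the control and $\delta=\delta(L,T)$. We show, in every dimension, that $L_m(L_m+\varkappa)\le\delta C_f$ is enough, where $\varkappa\le 2L$ vanishes for potential costs. One-dimensional examples show that this order is optimal. The proof rests on a criterion consisting of two Riccati inequalities for scalar functions, which requires convexity but no monotonicity. If the drift is $b_0(t,m)+ax+u$ and the volatilities do not involve the state or the control, the criterion gives the exact critical horizon of the class of games with prescribed constants, in dimension at least three and with coefficients adapted to the common noise. For this drift, additive noises, a quadratic control cost and weakly monotone costs, we find an explicit horizon which is independent of the costs and sharp in dimension at least two. For $a=0$ it equals $(\sqrt2\arctan\sqrt2+\log 3)/L_m$, and it is infinite exactly when $L_m\le-\sqrt2\,a$.

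\medskip
\noindent{\bf Keywords} mean field games, common noises, FBSDEs, weak monotonicity, Riccati inequalities

\noindent{\bf MR Subject Classification} 93E20, 60H30, 60H10, 49N80
\end{abstract}

\section{Introduction}

Mean field games (MFGs) originate in the works of Lasry and Lions \cite{LL} and of Huang, Malham\'e and Caines \cite{HMC}. They describe large populations in which each player sees the others only through the distribution of their states. Under a common noise this distribution is a conditional law, and the maximum principle leads to a conditional distribution dependent FBSDE. Compactness arguments give weak equilibria \cite{CDL}, which need not be adapted to the noises. Ahuja \cite{A} and Ahuja, Ren and Yang \cite{ARY} obtained a unique strong equilibrium for weakly monotone costs, now usually called displacement monotone \cite{GMMZ}. Their dynamics do not involve the distribution.

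Huang and Tang \cite{HT} let the drift and both volatilities depend on the conditional distribution, with a Lipschitz constant $L_m$. Their main result \cite[Theorem 4.1]{HT} gives unique solvability in dimension one when
\begin{equation}\label{old}
L_m\le\delta C_f .
\end{equation}
Here $C_f$ is the convexity parameter in the control, and $\delta$ depends on the horizon $T$ and on a bound $L$ for the data. Bensoussan, Huang, Tang and Yam \cite{BHTY} treat higher dimensions and non-separated costs. They allow the linear dynamics to depend on the distribution when $C_f$ exceeds a constant $c(L,T)$, and they also consider nonlinear drifts under further conditions. Jackson and Tangpi \cite{JT} and Bayraktar and Horikawa \cite{BH} impose monotonicity on the whole Hamiltonian system. For affine dynamics this rules out an uncontrolled volatility that depends on the distribution. Hua and Luo \cite{HL} solve special classes of mean field FBSDEs under structural conditions of another kind. To our knowledge, the true size of the admissible dependence on the distribution has not been determined.

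In this paper, we address that question for dynamics that are affine in the state and the control and for convex costs with Lipschitz gradients. We obtain the following results.
\begin{itemize}
\item Under the hypotheses of \cite{HT}, and in every dimension, \eqref{old} can be replaced by
\[
L_m(L_m+\varkappa)\le\delta C_f
\]
(Theorem \ref{thm:main}). The number $\varkappa\in[0,2L]$ vanishes for potential costs, so for them $L_m$ may be of order $\sqrt{C_f}$ rather than $C_f$. For $L_m,\varkappa\le1$ this order is optimal, already in dimension one (Theorem \ref{thm:1d}).
\item Let the drift be $b_0(t,m)+ax+u$, the noises additive, the control cost $C_f|u|^2$ and the other costs weakly monotone. We compute a horizon of solvability which depends neither on $C_f$ nor on $L$ (Theorem \ref{thm:explicit}). It is sharp in dimension $n\ge2$ (Theorem \ref{thm:2d}).
\item Suppose that the control enters only the drift, with the identity matrix and the cost $C_f|u|^2$, and that the other costs are strongly monotone. Then every $L_m$ and every $T$ are admissible once $C_f$ is \emph{small} (Theorem \ref{thm:cheap}). This is the regime opposite to \eqref{old}.
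\item All three statements follow from one criterion (Theorem \ref{thm:R}), which needs neither monotonicity nor separated costs. For the drift $b_0(t,m)+ax+u$ and volatilities $\Sigma_0(t,m)$, it gives the exact critical horizon of the class of games with given constants, when $n\ge3$ and the coefficients may depend on the common noise (Theorem \ref{thm:exact}).
\end{itemize}
In the second item, a sufficient condition of the order $L_mT\le c$ could also be reached by absorbing $b_0$ into the control and arguing as in \cite{BHTY,JT}. The contribution there is the exact threshold. We do not decide what happens at the critical horizons themselves. Nor do we claim that the criterion is necessary when the volatilities depend on the state or the control.

The usual method applies It\^o's formula to the product $\Delta X\cdot\Delta p$ of the differences of two solutions. We use instead
\[
\frac{(\Delta p-P_-\Delta X)\cdot(P_+\Delta X-\Delta p)}{P_+-P_-},
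\]
with scalar functions $P_-<P_+$. Its derivative splits into two Riccati expressions, one for each of $P_\pm$. Several ingredients are borrowed. Indefinite quadratic forms for FBSDEs are the bridges of Yong \cite{Y}, and related forms appear for master equations in \cite{MZ}. Upper and lower dominating ODEs were introduced for scalar FBSDEs by Ma, Wu, Zhang and Zhang \cite{MWZZ}; see \cite{HRT} for a multidimensional version with one ODE. Sector conditions go back to Zames \cite{Z}. For strengthened monotonicity conditions of cocoercive type in MFGs, see Bertucci and Meynard \cite{BM}. Existence follows from the continuation method of Hu and Peng \cite{HP}, arranged as in \cite{CD,HT}.

Section \ref{sec:form} sets up the game. Section \ref{sec:smp} states the assumptions and the maximum principle. The criterion is proved in Section \ref{sec:R} and applied to weakly monotone costs in Section \ref{sec:wm}. Section \ref{sec:sharp} is devoted to sharpness. The two longest proofs are in the Appendix.

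\section{Problem Formulation}\label{sec:form}

\subsection{Notations}
Let $W$ and $\tilde W$ be independent one-dimensional Brownian motions, and let $\F_0$ be a $\sigma$-field independent of them. We write $\F$ for the augmented filtration generated by $\F_0,W,\tilde W$, and $\tilde\F$ for that of the common noise $\tilde W$. For $Q=(q,\tilde q)\in\R^{2n}$ we put $Q\,d\bW=q\,dW+\tilde q\,d\tilde W$. Matrices carry the operator norm. The space $\mathcal P_2(\R^n)$ carries the Wasserstein distance $W_2$, and $\bar m$ is the mean of $m$. If $m^i_t=\law(X^i_t|\tilde\F_t)$, then
\begin{equation}\label{W2}
\E\,W_2(m^1_t,m^2_t)^2\le\E|X^1_t-X^2_t|^2 .
\end{equation}
Let $\mathbb S$ be the Banach space of $\F$-progressive processes $\Theta=(X,u,p,Q)$ with values in $\R^n\times\R^d\times\R^n\times\R^{2n}$, such that $X$ and $p$ are continuous and
\[
\|\Theta\|^2:=\E\Big[\sup_{t\le T}|(X_t,p_t)|^2+\int_0^T|(u_t,Q_t)|^2dt\Big]<\infty .
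\]

\subsection{Formulation of the Problem}
The data are a drift $b$, a pair of volatilities $\Sigma=(\sigma,\tilde\sigma)$, a running cost $f$ and a terminal cost $g$. They may be random, provided that $b,\Sigma,f$ are $\tilde\F$-progressive and $g$ is $\tilde\F_T$-measurable. Controls are square-integrable $\F$-progressive processes in $\R^d$.

\begin{problem}\label{prob}
Given $\xi\in L^2(\F_0;\R^n)$, find a flow $m$ and a control $\hat u$ such that $\hat u$ minimizes
\begin{gather*}
J(u|m)=\E\Big[\int_0^Tf(t,X^u_t,u_t,m_t)\,dt+g(X^u_T,m_T)\Big],\\
dX^u_t=b(t,X^u_t,u_t,m_t)\,dt+\Sigma(t,X^u_t,u_t,m_t)\,d\bW_t,\qquad X^u_0=\xi,
\end{gather*}
and $m_t=\law(X^{\hat u}_t|\tilde\F_t)$ for all $t$.
\end{problem}

\section{Stochastic Maximum Principle}\label{sec:smp}

The following two assumptions are in force throughout.

\medskip
\textbf{(A1)} We have
\[
b=b_0(t,m)+b_1(t)x+b_2(t)u,\qquad \Sigma=\Sigma_0(t,m)+\Sigma_1(t)x+\Sigma_2(t)u,
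\]
with bounded matrices $b_1,b_2,\Sigma_1,\Sigma_2$. The maps $b_0$ and $\Sigma_0$ are Lipschitz in $m$ with constants $L_b$ and $L_\sigma$, and are square-integrable at $m=\delta_0$.

\medskip
\textbf{(A2)} For some $C_f>0$, the function $f-C_f|u|^2$ is convex in $(x,u)$, and $g$ is convex in $x$. The gradients $f_x,f_u,g_x$ exist, are uniformly Lipschitz in $(x,u,m)$, and are square-integrable at $(0,0,\delta_0)$. Moreover $|f(t,0,0,m)|+|g(0,m)|\le C(1+\int|x|^2dm)$.

\medskip
Consider the FBSDE
\begin{equation}\label{fbsde}
\left\{\begin{aligned}
&dX_t=b(t,X_t,u_t,m_t)\,dt+\Sigma(t,X_t,u_t,m_t)\,d\bW_t,\\
&dp_t=-\big[b_1^\top p_t+\Sigma_1^\top Q_t+f_x(t,X_t,u_t,m_t)\big]dt+Q_t\,d\bW_t,\\
&0=b_2^\top p_t+\Sigma_2^\top Q_t+f_u(t,X_t,u_t,m_t),\\
&m_t=\law(X_t|\tilde\F_t),\qquad X_0=\xi,\qquad p_T=g_x(X_T,m_T).
\end{aligned}\right.
\end{equation}
The third line says that $u_t$ minimizes the Hamiltonian. Eliminating $u_t$ gives the FBSDE of \cite{HT}.

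\begin{lemma}
A control $u$ solves Problem \ref{prob} if and only if it is the second component of a solution $\Theta\in\mathbb S$ of \eqref{fbsde}.
\end{lemma}
\begin{proof}
Fix the flow $m$. Then $J(\cdot|m)$ is convex and G\^ateaux differentiable. Let $(p,Q)$ solve the backward equation. It\^o's formula for the product of $p$ with a variation of the state shows that the gradient of $J(\cdot|m)$ is the right side of the third line of \eqref{fbsde}. A control is optimal exactly when this gradient vanishes.
\end{proof}

We measure the costs by sectors. For $r<s$ and vectors $x,y$ of the same dimension, put
\[
S_{r,s}(x,y)=\frac{(y-rx)\cdot(sx-y)}{s-r}=\frac{(r+s)\,x\cdot y-rs|x|^2-|y|^2}{s-r}.
\]
For every splitting $x=x'+x''$,
\begin{equation}\label{id}
S_{r,s}(x,y)+y\cdot(x'-x'')=s|x'|^2-r|x''|^2-\frac{|y-sx'-rx''|^2}{s-r}.
\end{equation}
To check this, write $y=sx'+rx''+e$, so that $y-rx=(s-r)x'+e$ and $sx-y=(s-r)x''-e$. One splitting has $e=0$. Hence $S_{r,s}(x,y)$ is the minimum over all splittings of $s|x'|^2-r|x''|^2-y\cdot(x'-x'')$, which is linear in $(r,s,y)$. It follows that $S$ is concave in $y$ and that
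\begin{equation}\label{super}
S_{r+r',s+s'}(x,y+y')\ge S_{r,s}(x,y)+S_{r',s'}(x,y').
\end{equation}

Let $(\xi^i,v^i)$, $i=1,2$, be square-integrable random vectors on an auxiliary probability space. We write $\Delta\xi=\xi^2-\xi^1$,
\[
\Delta f_x=f_x(t,\xi^2,v^2,\law(\xi^2))-f_x(t,\xi^1,v^1,\law(\xi^1)),
\]
and so on. Conditions on such differences are required for almost every $(t,\omega)$ and all choices of $(\xi^i,v^i)$.

\medskip
\textbf{(A3)} There are constants $h_-<h_+$, $c_-<c_+$ and $g_-<g_+$, with $h_+,g_+\ge0$ and $c_+>0$, such that
\[
\E\big[S_{h_-,h_+}(\Delta\xi,\Delta f_x)+S_{c_-,c_+}(\Delta v,\Delta f_u)\big]\ge0,\qquad \E\,S_{g_-,g_+}(\Delta\xi,\Delta g_x)\ge0 .
\]

\medskip
The constants $h_-$ and $g_-$ may be negative, so (A3) contains no monotonicity requirement.

\section{Solvability of FBSDE \eqref{fbsde}: A Riccati Criterion}\label{sec:R}

For scalar functions $P_\pm,\lambda,\lambda_0$ of time, define the quadratic forms
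\begin{align*}
\cR_\pm(x,u)&=(\dot P_\pm+h_\pm)|x|^2+c_\pm|u|^2+2P_\pm\,x\cdot(b_1x+b_2u)+P_\pm|\Sigma_1x+\Sigma_2u|^2,\\
\cM_\pm(x,u)&=\Big[\frac{\lambda L_b^2}{2}+\frac{P_\pm^2}{2\lambda}+L_\sigma^2\Big(\frac{P_+-P_-}{4}+\lambda_0\Big)\Big]|x|^2+\frac{P_\pm^2}{2\lambda_0}|\Sigma_1x+\Sigma_2u|^2 .
\end{align*}
The forms $\cR_\pm$ belong to the two linear-quadratic problems at the ends of the sectors. The forms $\cM_\pm$ account for the dependence of the dynamics on $m$.

\medskip
\textbf{(R)} There are deterministic $C^1$ functions $P_-<P_+$ and deterministic continuous functions $\lambda,\lambda_0>0$ on $[0,T]$, a bounded $\tilde\F$-progressive matrix $K$ and a number $\epsilon>0$ with the following properties. We have $P_-(T)<g_-$ and $P_+(T)>g_+$, and for almost every $(t,\omega)$ and all $(x,u)$,
\[
(\cR_++\cM_+)(x,Kx)\le-\epsilon|x|^2,\qquad(\cR_--\cM_-)(x,u)\ge\epsilon(|x|^2+|u|^2).
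\]

\begin{theorem}\label{thm:R}
Suppose that (A1)--(A3) and (R) hold. Then for every $\xi\in L^2(\F_0;\R^n)$, FBSDE \eqref{fbsde} has a unique solution in $\mathbb S$, and this solution is a Lipschitz function of $\xi$.
\end{theorem}

An \emph{input} is a tuple $I=(I^b,I^\sigma,I^f,I^u,I^g)$ of four square-integrable progressive processes and a square-integrable $\F_T$-measurable vector. Its $L^2$ norm is denoted by $\|I\|$. For $\gamma\in[0,1]$ put
\[
f^\gamma=\gamma f+\tfrac{1-\gamma}{2}(h_+|x|^2+c_+|u|^2),\qquad g^\gamma=\gamma g+\tfrac{1-\gamma}{2}g_+|x|^2 .
\]
Let $\mathcal E(\gamma,\xi,I)$ be the system \eqref{fbsde} with $(b_0,\Sigma_0,f_x,f_u,g_x)$ replaced by
\[
(\gamma b_0+I^b,\ \gamma\Sigma_0+I^\sigma,\ f^\gamma_x+I^f,\ f^\gamma_u+I^u,\ g^\gamma_x+I^g).
\]
We say that $(\mathcal S_\gamma)$ holds if $\mathcal E(\gamma,\xi,I)$ has a unique solution in $\mathbb S$ for all $\xi$ and $I$. The key estimate is proved in Appendix \ref{app:A}.

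\begin{lemma}\label{lem:apriori}
Under (A1)--(A3) and (R), there is a constant $C$, independent of $\gamma$, such that any solutions $\Theta^i\in\mathbb S$ of $\mathcal E(\gamma,\xi^i,I^i)$, $i=1,2$, satisfy
\[
\|\Theta^2-\Theta^1\|\le C\big(\|\xi^2-\xi^1\|_{L^2}+\|I^2-I^1\|\big).
\]
\end{lemma}

\begin{lemma}\label{lem:cont}
Under the same assumptions, there is $\eta_0>0$ such that $(\mathcal S_\gamma)$ implies $(\mathcal S_{\gamma+\eta})$ whenever $0<\eta\le\eta_0$ and $\gamma+\eta\le1$.
\end{lemma}
\begin{proof}
Given $\Theta\in\mathbb S$, let $\Phi(\Theta)$ solve $\mathcal E(\gamma,\xi,I+\eta I(\Theta))$, where
\[
I(\Theta)=(b_0,\ \Sigma_0,\ f_x-h_+X,\ f_u-c_+u,\ g_x-g_+X_T)
\]
is evaluated along $\Theta$. The fixed points of $\Phi$ are the solutions of $\mathcal E(\gamma+\eta,\xi,I)$. The map $\Theta\mapsto I(\Theta)$ is Lipschitz by (A1), (A2) and \eqref{W2}. By Lemma \ref{lem:apriori}, $\Phi$ is therefore $C'\eta$-Lipschitz with $C'$ independent of $\gamma$. Take $\eta_0=1/(2C')$.
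\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:R}]
The system $\mathcal E(0,\xi,I)$ does not involve $m$. It is the optimality system for the cost
\[
\E\Big[\int_0^T\big(\tfrac{h_+}{2}|X|^2+\tfrac{c_+}{2}|u|^2+I^f\cdot X+I^u\cdot u\big)dt+\tfrac{g_+}{2}|X_T|^2+I^g\cdot X_T\Big]
\]
under affine dynamics. This cost is continuous and strongly convex in $u$, so it has exactly one critical point. Thus $(\mathcal S_0)$ holds. Finitely many applications of Lemma \ref{lem:cont} give $(\mathcal S_1)$, and Lemma \ref{lem:apriori} gives the Lipschitz dependence.
\end{proof}

\section{Solvability of FBSDE \eqref{fbsde}: Weakly Monotone Costs}\label{sec:wm}

Together with (A1) and (A2), the next assumption is the multidimensional form of the hypotheses of \cite{HT}.

\medskip
\textbf{(H)} The matrices $b_1,b_2$ and the two blocks of each of $\Sigma_1,\Sigma_2$ are bounded by $L$, and $L_b,L_\sigma\le L_m\le L$. The running cost is $f=f_0(t,x,u)+f_1(t,x,m)$. The function $f_0-C_f|u|^2$ is convex, the gradient of $f_0$ is $L$-Lipschitz, and $f_1$ is convex in $x$. Each of $F=f_{1x}(t,\cdot,\cdot)$ and $F=g_x$ is $L$-Lipschitz in $x$, $L$-Lipschitz in $m$, and weakly monotone:
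\[
\E[\Delta F\cdot\Delta\xi]\ge0 .
\]

\medskip
Let $\varkappa\ge0$ be the smallest number such that, for both choices of $F$,
\begin{equation}\label{kappa}
\E|\Delta F|^2\le4L\,\E[\Delta F\cdot\Delta\xi]+\varkappa^2\,\E|\Delta\xi|^2 .
\end{equation}
The lifted map $\xi\mapsto F(\xi,\law(\xi))$ is monotone and $2L$-Lipschitz on $L^2$, so $\varkappa\le2L$.

We call the costs \emph{potential} if the lifted maps are gradients of functionals on $L^2$. Examples are costs independent of $m$ and convolutions of $m$ with an even kernel. The Baillon--Haddad theorem \cite{BaH} states that a $\Lambda$-Lipschitz gradient $G$ of a convex function on a Hilbert space satisfies
\[
\|G(x)-G(y)\|^2\le\Lambda\langle G(x)-G(y),x-y\rangle .
\]
Hence $\varkappa=0$ for potential costs.

\begin{theorem}\label{thm:main}
Suppose that (A1), (A2) and (H) hold. There is $\delta>0$, depending only on $(L,T)$, such that FBSDE \eqref{fbsde} is uniquely solvable for every $\xi$ when
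\begin{equation}\label{new}
L_m(L_m+\varkappa)\le\delta C_f .
\end{equation}
\end{theorem}

Since $L_m+\varkappa\le3L$, this contains \cite[Theorem 4.1]{HT}. We first translate (H) into sectors.

\begin{lemma}\label{lem:sector}
Let (H) hold, let $\eta>0$, and put $N=4L+\eta+\varkappa^2/\eta$. Then (A3) holds with
\[
h_-=g_-=-\eta,\qquad h_+=N+L,\qquad g_+=N,\qquad c_-=2C_f,\qquad c_+=2C_f+L .
\]
If $f_0=C_f|u|^2$, any $c_+>2C_f$ may be taken.
\end{lemma}
\begin{proof}
We have $N-\eta\ge4L$ and $N\eta\ge\varkappa^2$. So weak monotonicity and \eqref{kappa} give $\E\,S_{-\eta,N}(\Delta\xi,\Delta F)\ge0$.

The function $f_0-C_f|u|^2$ is convex with an $L$-Lipschitz gradient. The Baillon--Haddad inequality for it reads
\[
S_{0,L}(\Delta\xi,\Delta f_{0x})+S_{2C_f,2C_f+L}(\Delta v,\Delta f_{0u})\ge0 .
\]
Add the two inequalities and use \eqref{super}. If $f_0=C_f|u|^2$, then $S_{2C_f,c_+}(\Delta v,\Delta f_{0u})=0$ for every $c_+>2C_f$.
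\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Use Lemma \ref{lem:sector} with $\eta=\delta C_f$, and set
\[
P_+=2Ne^{A(T-t)},\qquad P_-=-2\eta e^{A(T-t)},\qquad\lambda=\lambda_0=P_+,\qquad K=0 .
\]
The constants $A$ and $\delta$ are chosen below. The terminal conditions in (R) hold. Since $|P_-|\le P_+$,
\[
\cM_\pm(x,u)\le2L_m^2P_+|x|^2+\tfrac12|P_\pm|\big(|x|^2+|\Sigma_1x+\Sigma_2u|^2\big).
\]
Also $|h_\pm|\le|P_\pm|$. Hence, for a constant $C_0>0$ depending only on $L$,
\begin{align*}
(\cR_++\cM_+)(x,0)&\le(C_0-A)P_+|x|^2,\\
(\cR_--\cM_-)(x,u)&\ge\Big(A-C_0-\frac{2L_m^2N}{\eta}\Big)|P_-|\,|x|^2+\big(2C_f-C_0|P_-|\big)|u|^2 .
\end{align*}
Condition \eqref{new} gives $L_m^2\le\eta$ and $L_m\varkappa\le\eta$. Therefore
\[
\frac{L_m^2N}{\eta}=\frac{4LL_m^2}{\eta}+L_m^2+\Big(\frac{L_m\varkappa}{\eta}\Big)^2\le4L+L^2+1 .
\]
Take $A=C_0+2(4L+L^2+1)+1$ and $\delta=e^{-AT}/(2C_0)$. Then $C_0|P_-|\le C_f$, so (R) holds and Theorem \ref{thm:R} applies.
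\end{proof}

When the control acts directly on the drift, the size of the costs ceases to matter. For $a\in\R$ and $\mu>0$ put
\[
\Psi(y)=\begin{cases}2y^2+2ay+\mu^2/4,&0\le y\le\mu/2,\\ y^2+(2a+\mu)y,&y\ge\mu/2.\end{cases}
\]
The minimum of $\Psi(y)/y$ over $y>0$ is $\sqrt2\mu+2a$. So $\Psi$ is positive on $[0,\infty)$ exactly when $\mu>-\sqrt2a$. Define
\[
T_c(a,\mu)=\begin{cases}\int_0^\infty dy/\Psi(y),&\mu>-\sqrt2\,a,\\ \infty,&\mu\le-\sqrt2\,a.\end{cases}
\]
This is the lifetime of the solution of $\dot y=\Psi(y)$, $y(0)=0$. In particular,
\[
T_c(0,\mu)=\frac{\sqrt2\arctan\sqrt2+\log3}{\mu}\approx\frac{2.4496}{\mu}.
\]

\begin{theorem}\label{thm:explicit}
Suppose that (A1), (A2) and (H) hold, with arbitrary $L$ and $C_f$. Let $d=n$, $b=b_0(t,m)+ax+u$, $\Sigma=\Sigma_0(t)$, $f_0=C_f|u|^2$ and $L_b=\mu>0$. If $T<T_c(a,\mu)$, then FBSDE \eqref{fbsde} is uniquely solvable for every $\xi$.
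\end{theorem}
\begin{proof}
After dividing the costs by $2C_f$, we may assume that $2C_f=1$. Use Lemma \ref{lem:sector} with $c_+=1+\eta$. Put $\ell_\eta(y)=\max\{\frac12+\eta,|y|/\mu\}$ and consider
\[
\dot y=y^2+2ay+\frac12\Big(\mu^2\ell_\eta(y)+\frac{y^2}{\ell_\eta(y)}\Big)+2\eta,\qquad y(0)=2\eta .
\]
For $\eta=0$ and $y\ge0$ the right side is $\Psi(y)$. By continuous dependence, the solution exists on $[0,T]$ for some $\eta>0$.

Set $P_-(t)=-y(T-t)$, $\lambda(t)=\ell_\eta(y(T-t))$ and $\lambda_0=1$. Since $L_\sigma=0$,
\[
(\cR_--\cM_-)(x,u)=|u+P_-x|^2+\eta|x|^2 .
\]
Let $P_+$ be a constant and $K=-(P_+/c_+)\,\mathrm{Id}$. Then
\[
(\cR_++\cM_+)(x,Kx)=\Big[h_++2aP_++\frac{\lambda\mu^2}{2}-\Big(\frac1{1+\eta}-\frac1{2\lambda}\Big)P_+^2\Big]|x|^2 .
\]
As $2\lambda\ge1+2\eta$, the bracket is negative for large $P_+$. Thus (R) holds.
\end{proof}

The next result allows an arbitrary Lipschitz dependence on $m$ in the drift and in both volatilities.

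\begin{theorem}\label{thm:cheap}
Suppose that (A1), (A2) and (H) hold with $d=n$, $b_2=\mathrm{Id}$, $\Sigma_2=0$ and $f_0=C_f|u|^2$. Suppose also that $\E[\Delta F\cdot\Delta\xi]\ge\alpha\E|\Delta\xi|^2$ for both choices of $F$, where $\alpha>0$. There is $c_0>0$, depending only on $(L,\alpha)$, such that FBSDE \eqref{fbsde} is uniquely solvable for every $T$ and every $\xi$ when $C_f\le c_0$.
\end{theorem}
\begin{proof}
Put $c=2C_f$ and $N=8L^2/\alpha$. The lifted maps are $2L$-Lipschitz, so $\alpha\le2L$, and (A3) holds with
\[
h_-=g_-=\alpha/2,\qquad h_+=g_+=N,\qquad c_-=c,\qquad c_+=3c/2 .
\]
Assume $c\le N$, and let $P$ solve $\dot P=P^2/(2c)-2N$ with $P(T)=2N$. Then $2\sqrt{cN}\le P\le2N$ on $[0,T]$. Put $\vartheta=\alpha/(8N)\le1/16$, and take
\[
P_+=\lambda=\lambda_0=P,\qquad P_-=\vartheta P,\qquad K=-(P/c_+)\,\mathrm{Id}.
\]
The terminal conditions hold. With $C_0$ depending only on $L$,
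\begin{align*}
(\cR_++\cM_+)(x,Kx)&\le-\Big(\frac{P^2}{6c}+N-C_0P\Big)|x|^2,\\
(\cR_--\cM_-)(x,u)&\ge c\Big|u+\frac{\vartheta P}{c}x\Big|^2+\Big(\frac{\vartheta P^2}{4c}+\frac\alpha4-C_0P\Big)|x|^2 .
\end{align*}
If $c$ is small in terms of $(L,\alpha)$, both quadratic polynomials in $P$ have negative discriminant. Then (R) holds.
\end{proof}

\section{Sharpness of the Conditions}\label{sec:sharp}

\subsection{The Order in Condition \eqref{new}}

\begin{theorem}\label{thm:1d}
There are absolute constants $L_0,\delta_0>0$ with the following property. Let $n=d=1$, $T=2$, $0<L_m\le1$, $0\le\varkappa_0\le1$ and
\[
0<C_f\le\delta_0L_m(L_m+\varkappa_0).
\]
Then there are deterministic coefficients satisfying (A1), (A2) and (H), with $L=L_0$ and $\varkappa\le\varkappa_0$, and a two-valued initial state for which \eqref{fbsde} has infinitely many solutions.
\end{theorem}
\begin{proof}
\emph{Step 1: a family of costs.} Let $\chi(x)=\max\{-1,\min\{x,1\}\}$, $\varphi(x)=\int_0^x\chi$, and
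\[
y(m)=\Big(\bar m,\ \int\varphi\,dm-\tfrac32\Big)\in\R^2 .
\]
For a bounded, Lipschitz and monotone map $A:\R^2\to\R^2$ with $A_2\ge0$, put
\[
\Phi_A(x,m)=A_1(y(m))\,x+A_2(y(m))\,\varphi(x).
\]
This is convex in $x$. The Lipschitz constants of $\partial_x\Phi_A$ and of its lift are at most $\sup|A|+2\,\mathrm{Lip}(A)$. With $y^i=y(\law(\xi^i))$, the convexity of $\varphi$ gives
\[
\E[\Delta(\partial_x\Phi_A)\,\Delta\xi]\ge(A(y^2)-A(y^1))\cdot(y^2-y^1)\ge0 .
\]
If $A$ is a gradient, then $\Phi_A$ is a potential cost.

We need such maps with $A(y)=A(0)+Hy$ near $0$, for two kinds of matrices $H$. Let $e_1,e_2$ be the standard basis. For $H=vv^\top$, take the gradient $A(y)=\chi(v\cdot y)v+|v|e_2$. For $H=\pm\vartheta J$, where $\vartheta>0$ and $J=e_2e_1^\top-e_1e_2^\top$, take
\[
A(y)=\vartheta\Big(\pm\zeta(y)Jy+C\min\{(|y|-1)^+,2\}\frac{y}{|y|}+C'e_2\Big).
\]
Here $\zeta$ is smooth, equals $1$ for $|y|\le2$, and vanishes for $|y|\ge3$. The middle term is the gradient of a convex function whose Hessian is at least $C/2$ on $2<|y|<3$. So $A$ is monotone for large $C$, and $A_2\ge0$ for large $C'$.

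\emph{Step 2: the game.} Take $\Sigma=0$, $b_1=0$ and $f_0=C_fu^2$. On $[0,1)$ let $b_0=f_1=0$ and $b_2=\mathsf b\in(0,1]$. On $[1,2]$ let $b_2=0$, $b_0=L_my_2(m)$ and $f_1=\Phi_A$. Let $g=\Phi_{A'}$. Denote by $H$ and $G$ the derivatives of $A$ and $A'$ at $0$, and put
\[
M=L_me_1e_2^\top,\qquad\mathsf P=H(\mathrm{Id}+M/2)+G(\mathrm{Id}+M).
\]

If $\varkappa_0\ge L_m$, choose $H=-G=\vartheta J$. Here $\vartheta=c\varkappa_0$, with an absolute constant $c\le1$ so small that $\varkappa\le\varkappa_0$. Then $\mathsf P=-\frac12\vartheta L_me_2e_2^\top$.

If $\varkappa_0<L_m$, choose $H=e_1e_1^\top$ and $G=vv^\top$ with $v=(1,-L_m/4)$. Then $\varkappa=0$ and
\[
\mathsf P=\begin{pmatrix}2&5L_m/4\\-L_m/4&-3L_m^2/16\end{pmatrix},\qquad\det\mathsf P=-\frac{L_m^2}{16},\qquad|\mathsf P|\le3 .
\]

In both cases $\mathsf P$ has a real eigenvalue $-\omega$ with $\omega\ge2\delta_0L_m(L_m+\varkappa_0)$, for an absolute $\delta_0>0$. Thus we may take $\mathsf b^2=2C_f/\omega\le1$. Assumption (H) holds with an absolute constant $L_0$.

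\emph{Step 3: the solutions.} Let $\varepsilon=\pm1$ be an $\F_0$-measurable fair sign. Put $\mathbf e=(1,\varepsilon)$, $\bar A=A(0)+A'(0)$ and $\xi=2\varepsilon+\bar A\cdot\mathbf e/\omega$. Since $\bar A_2\ge0$, the variable $\xi$ determines $\varepsilon$. For small $z\in\R^2$ and $t\in[1,2]$, set
\[
z_t=z+(t-1)Mz,\qquad X_t=2\varepsilon+z_t\cdot\mathbf e .
\]
Then $\chi(X_t)=\varepsilon$ and $y(\law(X_t))=z_t$. So the forward equation holds on $[1,2]$, where $u=0$. The backward equation, with $Q=0$, gives
\[
p_t=(\bar A+\mathsf Pz)\cdot\mathbf e\qquad(t\le1).
\]
On $[0,1)$ the optimal drift is $-p_t/\omega$. It carries $\xi$ to $X_1$ exactly when $\mathsf Pz=-\omega z$. Every small eigenvector $z$ therefore gives a solution.
\end{proof}

\subsection{The Horizon $T_c$}

\begin{theorem}\label{thm:2d}
Let $n\ge2$, $C_f>0$ and $T>T_c(a,\mu)$. There is a linear-quadratic game with deterministic coefficients which satisfies all the other assumptions of Theorem \ref{thm:explicit}, and for which \eqref{fbsde} has infinitely many solutions when $\xi=0$ and none for some other constant $\xi$.
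\end{theorem}
\begin{proof}
It suffices to treat $2C_f=1$ and $\R^n=\R^2=\mathbb C$, since further coordinates can be left uncoupled. For a function $w$ on $[0,\infty)$ put
\[
\Psi_w(y)=y^2+2ay+\mu\sqrt{y^2+w(y)^2}-w(y)^2 .
\]
If $w(y)=\sqrt{(\mu^2/4-y^2)^+}$, then $\Psi_w=\Psi$. Choose a $C^1$ uniform approximation $w$ of this function, vanishing on $[\mu/2,\infty)$, such that $w(0)>0$, $\Psi_w>0$ and $T_w:=\int_0^\infty dy/\Psi_w<T$.

Let $y_t$ solve $\dot y=-\Psi_w(y)$ on $(0,T_w]$ with $y_{T_w}=0$, and put $y_t=0$ afterwards. Then $y_t\to\infty$ as $t\downarrow0$. Define the complex numbers
\[
P=-y+iw(y),\qquad M=-\mu\overline P/|P|,\qquad H=-\dot P-2aP-PM+P^2,\qquad G=P_T .
\]
We have $|M|=\mu$, $\operatorname{Re}G=0$ and $\operatorname{Re}H=\dot y+\Psi_w(y)\ge0$. Near $t=0$ the number $H$ is real, hence zero. So $H$ is bounded. The coefficients
\[
b_0=M_t\bar m,\qquad\Sigma=0,\qquad f_1=x\cdot(H_t\bar m),\qquad g=x\cdot(G\bar m)
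\]
satisfy (H) with $L_b=\mu$. Deterministic solutions of \eqref{fbsde} are the solutions of
\begin{equation}\label{bvp}
\dot x=(a+M)x-p,\qquad\dot p=-ap-Hx,\qquad p_T=Gx_T
\end{equation}
with $x_0=\xi$. The expectation of any solution of \eqref{fbsde} also solves \eqref{bvp}.

Let $\dot x=(a+M-P)x$ with $x_T=1$, and let $p=Px$. This pair solves \eqref{bvp} on $(0,T]$. It extends to $t=0$, because \eqref{bvp} has bounded coefficients, and $|x_t|=|p_t|/|P_t|\to0$. Its multiples are solutions with $\xi=0$. The linear map $x_T\mapsto x_0$ defined by \eqref{bvp} is thus singular. For $\xi$ outside its range there is no solution.
\end{proof}

\subsection{Necessity of the Riccati Criterion}

Fix $a\in\R$, numbers $\mu,\nu\ge0$, and constants $h_\pm,c_\pm,g_\pm$ as in (A3) with $c_->0$. Let $\mathcal G$ be the class of games that satisfy (A1)--(A3) with these constants and with
\[
d=n,\qquad b=b_0(t,m)+ax+u,\qquad\Sigma=\Sigma_0(t,m),\qquad L_b=\mu,\qquad L_\sigma=\nu .
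\]
Let $T^*$ be the supremum of those $T$ for which there are $C^1$ functions $P_-<P_+$ and a continuous function $\lambda>0$ on $[0,T]$ satisfying, for both signs,
\begin{equation}\label{ric}
\pm\Big(\dot P_\pm+2aP_\pm-\frac{P_\pm^2}{c_\pm}+h_\pm\Big)+\frac{\lambda\mu^2}{2}+\frac{P_\pm^2}{2\lambda}+\frac{\nu^2}{4}(P_+-P_-)<0,\qquad\pm\big(P_\pm(T)-g_\pm\big)>0 .
\end{equation}

\begin{theorem}\label{thm:exact}
If $T<T^*$, then \eqref{fbsde} is uniquely solvable for every game in $\mathcal G$ and every $\xi$. If $T>T^*$ and $n\ge3$, then $\mathcal G$ contains a linear-quadratic game, with $\tilde\F$-progressive coefficients, for which \eqref{fbsde} with $\xi=0$ has either no solution or more than one.
\end{theorem}

The system \eqref{ric} is autonomous, so it is solvable for every $T<T^*$. It implies (R) with $K=-(P_+/c_+)\,\mathrm{Id}$ and a small constant $\lambda_0$. This proves the first assertion. The second is proved in Appendix \ref{app:B}.

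\appendix

\section{Proof of Lemma \ref{lem:apriori}}\label{app:A}

Write $(x,u,p,Q)=\Theta^2-\Theta^1$ and $I=I^2-I^1$. Let $\beta,\varsigma,\phi_x,\phi_u,\phi_T$ be the differences of $\gamma b_0,\gamma\Sigma_0,f^\gamma_x,f^\gamma_u,g^\gamma_x$ along the two solutions. Then $dx=\mathsf B\,dt+\mathsf A\,d\bW$ and $dp=-\mathsf F\,dt+Q\,d\bW$, where
\begin{gather*}
\mathsf B=b_1x+b_2u+\beta+I^b,\qquad\mathsf A=\Sigma_1x+\Sigma_2u+\varsigma+I^\sigma,\qquad\mathsf F=b_1^\top p+\Sigma_1^\top Q+\phi_x+I^f,\\
0=b_2^\top p+\Sigma_2^\top Q+\phi_u+I^u .
\end{gather*}
By \eqref{W2}, $\E|\beta|^2\le L_b^2\,\E|x|^2$ and $\E|\varsigma|^2\le L_\sigma^2\,\E|x|^2$.

The costs at $\gamma=0$ satisfy (A3) with equality, and $S$ is concave in its second argument. So $f^\gamma$ and $g^\gamma$ satisfy (A3). Applying it to the conditional laws given $\tilde\F_t$, we obtain
\begin{equation}\label{sec}
\E\big[S_{h_-,h_+}(x,\phi_x)+S_{c_-,c_+}(u,\phi_u)\big]\ge0,\qquad\E\,S_{g_-,g_+}(x_T,\phi_T)\ge0 .
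\end{equation}

\emph{Step 1: splitting the solution.} Put $D=P_+-P_-$ and
\[
x_+=\frac{p-P_-x}{D},\qquad x_-=\frac{P_+x-p}{D},\qquad u_+=Kx_+,\qquad u_-=u-u_+ .
\]
Then $x=x_++x_-$ and $p=P_+x_++P_-x_-$. Put also
\begin{gather*}
x^*=x_+-x_-,\qquad u^*=u_+-u_-,\qquad p^*=P_+x_+-P_-x_-,\\
b_\pm=b_1x_\pm+b_2u_\pm,\qquad\Sigma_\pm=\Sigma_1x_\pm+\Sigma_2u_\pm,
\end{gather*}
and define
\[
V_t=\E\,S_{P_-,P_+}(x_t,p_t)=D\,\E[x_+\cdot x_-].
\]
The partial derivatives of $S_{P_-,P_+}(x,p)$ with respect to $x$, $p$ and $P_\pm$ are $p^*$, $-x^*$ and $\pm|x_\pm|^2$. The stochastic integrals in It\^o's formula are martingales, since $\Theta^i\in\mathbb S$. Hence, for almost every $t$,
\begin{equation}\label{ito}
\dot V=\E\big[\dot P_+|x_+|^2-\dot P_-|x_-|^2+\mathsf B\cdot p^*+\mathsf F\cdot x^*+S_{P_-,P_+}(\mathsf A,Q)\big].
\end{equation}

\emph{Step 2: separating the two Riccati expressions.} Multiply the optimality relation by $u^*$ and add it to $\mathsf F\cdot x^*$. This gives
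\[
\mathsf F\cdot x^*=p\cdot(b_+-b_-)+Q\cdot(\Sigma_+-\Sigma_-)+(\phi_x+I^f)\cdot x^*+(\phi_u+I^u)\cdot u^* .
\]
The drift terms combine as
\[
(b_++b_-)\cdot p^*+p\cdot(b_+-b_-)=2P_+x_+\cdot b_+-2P_-x_-\cdot b_- .
\]
By \eqref{id} and \eqref{sec}, the cost terms satisfy
\[
\E[\phi_x\cdot x^*+\phi_u\cdot u^*]\le\E\big[h_+|x_+|^2+c_+|u_+|^2-h_-|x_-|^2-c_-|u_-|^2\big].
\]
For the volatility terms, put $\hat\varsigma=\varsigma+I^\sigma$ and apply \eqref{id} to the splitting $\mathsf A=(\Sigma_++\hat\varsigma/2)+(\Sigma_-+\hat\varsigma/2)$. With
\[
z=Q-P_+(\Sigma_++\hat\varsigma/2)-P_-(\Sigma_-+\hat\varsigma/2),
\]
we get
\[
S_{P_-,P_+}(\mathsf A,Q)+Q\cdot(\Sigma_+-\Sigma_-)=P_+|\Sigma_+|^2-P_-|\Sigma_-|^2+\hat\varsigma\cdot(P_+\Sigma_+-P_-\Sigma_-)+\frac D4|\hat\varsigma|^2-\frac{|z|^2}{D}.
\]
Define
\[
\mathcal N_t^2=\E\big[|x_+|^2+|x_-|^2+|u_-|^2+|z|^2\big],\qquad\iota_t^2=\E|(I^b,I^\sigma,I^f,I^u)|^2 .
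\]
The terms that contain an input are bounded by $C\iota(\mathcal N+\iota)$. So \eqref{ito} yields
\begin{align*}
\dot V\le{}&\E\Big[\cR_+(x_+,u_+)-\cR_-(x_-,u_-)-\frac{|z|^2}{D}\Big]\\
&+\E\Big[\beta\cdot p^*+\varsigma\cdot(P_+\Sigma_+-P_-\Sigma_-)+\frac D4|\varsigma|^2\Big]+C\iota(\mathcal N+\iota).
\end{align*}

\emph{Step 3: the mean field terms.} By Young's inequality, the second expectation is at most
\[
\Big[\frac{\lambda L_b^2}{2}+L_\sigma^2\Big(\frac D4+\lambda_0\Big)\Big]\E|x|^2+\frac{\E|p^*|^2}{2\lambda}+\frac{\E\big[P_+^2|\Sigma_+|^2+P_-^2|\Sigma_-|^2\big]}{2\lambda_0}.
\]
The cross terms in $\E|x|^2$ and $\E|p^*|^2$ are deterministic multiples of $V$:
\[
\E|x|^2=\E\big[|x_+|^2+|x_-|^2\big]+\frac{2V}{D},\qquad\E|p^*|^2=\E\big[P_+^2|x_+|^2+P_-^2|x_-|^2\big]-\frac{2P_+P_-V}{D}.
\]
The above bound therefore equals $\E[\cM_+(x_+,u_+)+\cM_-(x_-,u_-)]+\rho V$, where $\rho$ is a continuous deterministic function independent of $\gamma$. By (R), there is $\epsilon'>0$ such that
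\begin{equation}\label{diffineq}
\dot V\le\rho V-\epsilon'\mathcal N^2+C\iota^2 .
\end{equation}

\emph{Step 4: conclusion.} Since $x_+\cdot x_-\le|x|^2/4$, we have $V_0\le C\,\E|\xi^2-\xi^1|^2$. At time $T$, put $r=P_-(T)-g_-<0$ and $s=P_+(T)-g_+>0$. As $p_T=\phi_T+I^g$, inequalities \eqref{super} and \eqref{sec} and the minimum formula for $S$ give
\[
V_T\ge\E\,S_{r,s}(x_T,I^g)\ge-\Big(\frac1{4s}+\frac1{4|r|}\Big)\E|I^g|^2 .
\]
Multiply \eqref{diffineq} by $\exp(-\int_0^t\rho)$ and integrate. We obtain
\[
\int_0^T\mathcal N_t^2\,dt\le C\big(\E|\xi^2-\xi^1|^2+\|I\|^2\big).
\]
By the definitions of $x_\pm$, $u_\pm$ and $z$, we have $\E|(x,u,p,Q)|^2\le C(\mathcal N^2+\iota^2)$. This bounds $\mathsf A,\mathsf B,\mathsf F$ in $L^2$. Doob's inequality in the forward equation then bounds $\E\sup|x|^2$, and hence $\E|p_T|^2$. Doob's inequality for $p_t=\E[p_T+\int_t^T\mathsf F\,ds\,|\,\F_t]$ bounds $\E\sup|p|^2$. \qed

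\section{Proof of the Second Assertion of Theorem \ref{thm:exact}}\label{app:B}

Let $T>T^*$. We construct a linear game whose FBSDE has no a priori estimate, and then apply the closed graph theorem. We work in $\R^3\subset\R^n$. In Steps 1 and 2 we fix $\eta\in(0,1]$ and put $\mu_\eta=\mu+\eta$ and $\nu_\eta=\nu+\eta$.

\medskip
\emph{Step 1: an extremal solution of the Riccati system.} For $(P_+,P_-,\theta)\in\R^3$ put $D=P_+-P_-$ and
\[
\pi^2=\theta P_+^2+(1-\theta)P_-^2,\qquad\lambda=\Big(\max\Big\{\frac{\pi^2}{\mu_\eta^2},\frac{\eta^2}{\mu_\eta^4}\Big\}\Big)^{1/2},\qquad k_\pm=\frac{\pi^2+P_\pm^2}{2\lambda}+\frac{\nu_\eta^2D}{4}.
\]
Consider the locally Lipschitz system
\begin{equation}\label{ext}
\begin{aligned}
&\dot P_\pm+2aP_\pm-\frac{P_\pm^2}{c_\pm}+h_\pm\pm(\eta+k_\pm)=0,\qquad P_\pm(T)=g_\pm\pm\eta,\\
&\dot\theta=2\theta(1-\theta)\Big(\frac{P_-}{c_-}-\frac{P_+}{c_+}+\frac{P_++P_-}{2\lambda}\Big)+\frac{\nu_\eta^2}{4}(1-2\theta),
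\end{aligned}
\end{equation}
solved backward in time from a value $\theta(T)\in[0,1]$.

We choose $\theta(T)$ by a shooting argument of Wa\.zewski type. We have $\dot\theta>0$ at $\theta=0$ and $\dot\theta<0$ at $\theta=1$. So the regions $\{\theta<0\}$ and $\{\theta>1\}$ are invariant backward in time. The two sets of values $\theta(T)$ whose solutions enter these regions are relatively open and disjoint, and they contain $0$ and $1$ respectively. Since $[0,1]$ is connected, some value belongs to neither set. Its solution satisfies $0<\theta<1$ on its whole maximal interval $(t_*,T]$.

Along this solution $D>0$, because $D(T)>0$ and $\dot D<0$ wherever $D=0$. Moreover $\lambda\mu_\eta^2\le\pi^2/\lambda+\eta$. Hence $(P_\pm,\lambda)$ satisfies \eqref{ric} on every interval $[t,T]$ with $t>t_*$. By the definition of $T^*$,
\[
t_*\ge T-T^*=:2t_0>0 .
\]

We claim that $\pi$ is unbounded as $t\downarrow t_*$. Suppose that it is bounded. Then
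\[
\theta(1-\theta)(|P_+|+|P_-|)\le C\sqrt{\theta(1-\theta)} .
\]
As $\lambda$ is bounded below, there is $\theta_0>0$ such that $\dot\theta\ge\nu_\eta^2/8$ when $\theta\le\theta_0$, and $\dot\theta\le-\nu_\eta^2/8$ when $\theta\ge1-\theta_0$. Consequently
\[
\min\{\theta,1-\theta\}\ge\min\{\theta_0,\ \nu_\eta^2(t-t_*)/8\}.
\]
So $P=(P_+,P_-)$ satisfies $|P|\le C(t-t_*)^{-1/2}$ and is integrable. But \eqref{ext} gives $|\dot P|\le C(1+|P|)^2$, and Gronwall's lemma then shows that $P$ is bounded. This contradicts the maximality of the interval. We may therefore fix $t_1\in(t_*,T)$ with $\pi(t_1)\ge1/\eta$.

\medskip
\emph{Step 2: a stochastic trajectory on $[t_1,T]$.} Define
\[
A_\pm=a-\frac{P_\pm}{c_\pm}+\frac1D\Big(k_\pm-\frac{P_+P_-}{\lambda}\Big),\qquad B_\pm=\frac1D\Big(\frac{P_\mp^2}{\lambda}-k_\mp\Big).
\]
Let $r_\pm>0$ solve
\[
\dot r_\pm=2A_\pm r_\pm+\frac{\nu_\eta^2}{4}(r_++r_-),\qquad(r_+,r_-)(t_1)=\frac{(\theta,1-\theta)}{\pi^2}(t_1).
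\]
The large parenthesis in the second line of \eqref{ext} equals $A_+-A_-$. So $r_+/(r_++r_-)$ solves the same equation as $\theta$, and coincides with it. Since $\theta k_++(1-\theta)k_-=\pi^2/\lambda+\nu_\eta^2D/4$, we get
\begin{equation}\label{orth}
B_+r_-+B_-r_++\frac{\nu_\eta^2}{4}(r_++r_-)=0 .
\end{equation}
Consider in $\R^3$ the stochastic equations
\[
dx_\pm=(A_\pm x_\pm+B_\pm x_\mp)\,dt+\tfrac12\varsigma\,d\tilde W,\qquad\varsigma=\nu_\eta\sqrt{\frac{r_++r_-}{r_+r_-}}\;x_+\times x_- ,
\]
started at $t_1$ from deterministic orthogonal vectors with $|x_\pm|^2=r_\pm$. The coefficients are locally Lipschitz and $\varsigma\perp x_\pm$. Hence $(|x_+|^2,|x_-|^2,x_+\cdot x_-)$ has no martingale part and solves a closed polynomial ODE. By \eqref{orth}, the solution of that ODE is $(r_+,r_-,0)$. In particular there is no explosion.

Put
\[
x=x_++x_-,\qquad p=P_+x_++P_-x_-,\qquad u=-\frac{P_+}{c_+}x_+-\frac{P_-}{c_-}x_-,\qquad\beta=\frac{P_+x_+-P_-x_-}{\lambda}.
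\]
The definitions of $A_\pm,B_\pm$ and \eqref{ext} give
\[
A_\pm+B_\mp=a-\frac{P_\pm}{c_\pm}\pm\frac{P_\pm}{\lambda},\qquad\dot P_\pm+P_\pm A_\pm+P_\mp B_\mp=-aP_\pm-h_\pm\mp\eta .
\]
Therefore
\begin{equation}\label{traj}
\begin{aligned}
dx&=(ax+u+\beta)\,dt+\varsigma\,d\tilde W,\\
dp&=-\big[ap+h_+x_++h_-x_-+\eta(x_+-x_-)\big]dt+\tfrac12(P_++P_-)\varsigma\,d\tilde W,\\
p_T&=\big[g_+x_++g_-x_-+\eta(x_+-x_-)\big]_{t=T}.
\end{aligned}
\end{equation}
By orthogonality, $|x_+-x_-|=|x|$, $|\beta|=\pi|x|/\lambda\le\mu_\eta|x|$ and $|\varsigma|=\nu_\eta|x|$. Also $|p_{t_1}|=1$ and $|x_{t_1}|\le\eta$.

For $t\ge t_1$, let $\Pi_t$ be the orthogonal projection onto the line through $x_-$, and put
\[
M_t=\frac{\mu}{\mu_\eta}\frac{\beta x^\top}{|x|^2},\qquad\tilde M_t=\frac{\nu}{\nu_\eta}\frac{\varsigma x^\top}{|x|^2}.
\]
For $t<t_1$, let all three matrices be zero.

\medskip
\emph{Step 3: the game.} Choose a partition of the sample space into events $\Omega_j\in\tilde\F_{t_0}$, $j\ge1$, of positive probability. On $\Omega_j$, use the matrices of Step 2 with $\eta=1/j$. They vanish before time $2t_0$, so the resulting processes are $\tilde\F$-progressive. They satisfy $|M|\le\mu$ and $|\tilde M|\le\nu$. Take $b_0=M_t\bar m$, $\Sigma_0=(0,\tilde M_t\bar m)$ and
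\begin{align*}
f&=\tfrac{c_+}{2}|u|^2-\tfrac{c_+-c_-}{2}|\Pi_tu|^2+\tfrac{h_+}{2}|x|^2-(h_+-h_-)\,x\cdot\Pi_t\bar m,\\
g&=\tfrac{g_+}{2}|x|^2-(g_+-g_-)\,x\cdot\Pi_T\bar m .
\end{align*}
Then (A1) and (A2) hold. Writing $e=\Pi_t\E\Delta\xi$, we have
\[
\E\,S_{h_-,h_+}(\Delta\xi,\Delta f_x)=(h_+-h_-)\,\E[(\Delta\xi-e)\cdot e]=0 .
\]
The other two sector expressions vanish in the same way. So this game belongs to $\mathcal G$, and its FBSDE is linear.

Fix $j$, and let $\eta=1/j$ and $\tau=\eta^2t_0$. Then $t_1-\tau\ge t_0$. Extend $x$ and $p$ as constants on $[0,t_1]$, and put $u=0$ there. Define the martingale
\[
\zeta_t=\frac{\mathbf 1_{\Omega_j}}{\sqrt{\tau\,\mathbb P(\Omega_j)}}\big(\tilde W_{t\wedge t_1}-\tilde W_{t\wedge(t_1-\tau)}\big),\qquad\E\zeta_{t_1}^2=1 .
\]
Let $\Theta^j=(\zeta x,\zeta u,\zeta p,Q^j)$, where $Q^j$ is the martingale integrand of $\zeta p$. Then $\Theta^j\in\mathbb S$ and $\|\Theta^j\|\ge1$. The process $\zeta x$ is $\tilde\F$-adapted, so it equals its conditional mean. Moreover, $\Theta^j$ solves $\mathcal E(1,0,I^j)$ for an $\tilde\F$-progressive input $I^j$, which we now estimate.
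\begin{itemize}
\item On $[0,t_1]$ we have $I^b=-a\zeta x$, $I^f=-\zeta(ap+h_+x)$ and $I^u=-\zeta p$. These are supported in an interval of length $\tau$, so their norms are at most $C\eta$. The input $I^\sigma$ is the martingale integrand of $\zeta x_{t_1}$, whose norm is $|x_{t_1}|\le\eta$.
\item On $[t_1,T]$, by \eqref{traj}, we have $I^b=\zeta(\beta-Mx)$, $I^\sigma=(0,\zeta(\varsigma-\tilde Mx))$, $I^f=\eta\zeta(x_+-x_-)$ and $I^u=0$. Also $I^g=\eta\zeta(x_+-x_-)$ at time $T$. Each of these is bounded by $\eta|\zeta x|$.
\end{itemize}
Thus, with $C$ independent of $j$,
\begin{equation}\label{fail}
\|I^j\|\le\frac Cj\,\|\Theta^j\| .
\end{equation}

Suppose that $\mathcal E(1,0,I)$ had exactly one solution in $\mathbb S$ for every $\tilde\F$-progressive input $I$, with $I^g$ being $\tilde\F_T$-measurable. The solution map would be linear with a closed graph, and hence bounded. This contradicts \eqref{fail}. So unique solvability fails for some such $I$. Add $I^b$ to $b_0$, $I^\sigma$ to $\Sigma_0$, $I^f\cdot x+I^u\cdot u$ to $f$, and $I^g\cdot x$ to $g$. The resulting game still belongs to $\mathcal G$, and its FBSDE with $\xi=0$ is $\mathcal E(1,0,I)$. \qed

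\begin{thebibliography}{99}
\bibitem{A} Ahuja, S., Wellposedness of mean field games with common noise under a weak monotonicity condition, \emph{SIAM J. Control Optim.}, 54, 2016, 30--48.
\bibitem{ARY} Ahuja, S., Ren, W. and Yang, T.-W., Forward-backward stochastic differential equations with monotone functionals and mean field games with common noise, \emph{Stochastic Process. Appl.}, 129, 2019, 3859--3892.
\bibitem{BaH} Baillon, J.-B. and Haddad, G., Quelques propri\'et\'es des op\'erateurs angle-born\'es et $n$-cycliquement monotones, \emph{Israel J. Math.}, 26, 1977, 137--150.
\bibitem{BH} Bayraktar, E. and Horikawa, H., Quantitative convergence rates for extended mean field games with volatility control, arXiv:2601.07028.
\bibitem{BHTY} Bensoussan, A., Huang, Z., Tang, S. and Yam, S. C. P., On mean field monotonicity conditions from a control theoretical perspective, \emph{Rend. Lincei Mat. Appl.}, 36, 2025, 89--137.
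\bibitem{BM} Bertucci, C. and Meynard, C., A study of common noise in mean field games, arXiv:2412.12741.
\bibitem{CD} Carmona, R. and Delarue, F., Forward-backward stochastic differential equations and controlled McKean--Vlasov dynamics, \emph{Ann. Probab.}, 43, 2015, 2647--2700.
\bibitem{CDL} Carmona, R., Delarue, F. and Lacker, D., Mean field games with common noise, \emph{Ann. Probab.}, 44, 2016, 3740--3803.
\bibitem{GMMZ} Gangbo, W., M\'esz\'aros, A. R., Mou, C. and Zhang, J., Mean field games master equations with nonseparable Hamiltonians and displacement monotonicity, \emph{Ann. Probab.}, 50, 2022, 2178--2217.
\bibitem{HRT} Hu, K., Ren, Z. and Touzi, N., On path-dependent multidimensional forward-backward SDEs, arXiv:2201.05016.
\bibitem{HP} Hu, Y. and Peng, S., Solution of forward-backward stochastic differential equations, \emph{Probab. Theory Related Fields}, 103, 1995, 273--283.
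\bibitem{HL} Hua, T. and Luo, P., Well-posedness for a class of mean field type FBSDEs and classical solutions of related master equations, arXiv:2307.11536.
\bibitem{HMC} Huang, M., Malham\'e, R. P. and Caines, P. E., Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle, \emph{Commun. Inf. Syst.}, 6, 2006, 221--252.
\bibitem{HT} Huang, Z. and Tang, S., Mean field games with common noises and conditional distribution dependent FBSDEs, arXiv:2105.11984.
\bibitem{JT} Jackson, J. and Tangpi, L., Quantitative convergence for displacement monotone mean field games with controlled volatility, arXiv:2304.04543.
\bibitem{LL} Lasry, J.-M. and Lions, P.-L., Mean field games, \emph{Jpn. J. Math.}, 2, 2007, 229--260.
\bibitem{MWZZ} Ma, J., Wu, Z., Zhang, D. and Zhang, J., On well-posedness of forward-backward SDEs: a unified approach, \emph{Ann. Appl. Probab.}, 25, 2015, 2168--2214.
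\bibitem{MZ} Mou, C. and Zhang, J., Mean field game master equations with anti-monotonicity conditions, arXiv:2201.10762.
\bibitem{Y} Yong, J., Finding adapted solutions of forward-backward stochastic differential equations: method of continuation, \emph{Probab. Theory Related Fields}, 107, 1997, 537--572.
\bibitem{Z} Zames, G., On the input-output stability of time-varying nonlinear feedback systems, Part I, \emph{IEEE Trans. Automat. Control}, 11, 1966, 228--238.
\end{thebibliography}

\end{document}
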